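# Belief updating at a cost polynomial in the change: first-order views over monadically dependent databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A few wrong facts can make a large part of a view wrong. We ask when a system that sees only requests to insert and delete view tuples can recover the intended view at a cost governed by the size of the error. For every monadically dependent class of databases and every first-order view, we give a deterministic polynomial-time method that needs at most $(2k)^c\log n$ requests and no oracle. Here $n$ is the number of constants, $k$ of them are involved in the error, and $c$ depends only on the class and the view. The method also learns every concept of bounded arity and quantifier rank with $k$ unknown parameters, however long its definition. For hereditary classes of graphs with arbitrary unary predicates, monadic dependence is also necessary, assuming subexponentially secure pseudorandom functions computable by small formulas. For non-recursive definite clauses with errors only in the facts, no restriction on the database is needed.

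*Keywords.* Belief updating, view updating, concept-learning, mistake bounds, negation, monadic dependence.

## 1. Introduction

De Raedt and Bruynooghe [9] argued that intensional knowledge base updating and incremental concept-learning are instances of one problem. They also identified the hard part of updating. A request can have exponentially many translations [24], and the system must find the one that the user intends. Their algorithm converges with the help of an oracle, but they give no bound on the user's effort.

Ideally, this effort should depend on how much is wrong, and hardly at all on how much is stored. Two simple methods show the difficulty. Recording each request as an exception is fast, but one wrong fact may then cause thousands of requests. Voting over all databases with $k$ changed facts needs only $O(k\log n)$ requests [17], but takes time $n^{\Theta(k)}$.

We show that few requests and polynomial time can be had together, for all non-recursive knowledge bases with negation, when the stored databases come from a *monadically dependent* class. Planar graphs, graphs of bounded degree, orders and trees form such classes. So do all nowhere dense classes [1] and all classes of bounded twin-width [5]. Both the facts and the view definition may be wrong, provided that the intended definition has bounded quantifier rank. Under a cryptographic assumption, monadic dependence is the exact boundary among hereditary classes of coloured graphs.

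Section 2 fixes the logical framework and Section 3 the problem. Section 4 presents the method. Section 5 proves the bounds and the converse. Sections 6, 7 and 8 discuss limitations and earlier work, and conclude.

## 2. A logical framework for knowledge bases

A *database* $D$ is a finite structure over a fixed finite set of extensional predicates. Its set of constants is $V$, and $n=|V|\ge2$. A *view* is a first-order formula $\varphi$, possibly with equality, and $\varphi(D)$ is the relation it defines. Views correspond to the intensional predicates of non-recursive, functor-free programs with negation. The *rank* of a formula is its quantifier depth. Logarithms are to base 2.

**Definition 2.1.** Let $A\subseteq V$. A relation is *$(r,A)$-definable* if it is defined in $D$ by a formula of rank at most $r$ with parameters from $A$. We write $\bar u\equiv^r_A\bar v$ if no such formula distinguishes the tuples $\bar u$ and $\bar v$.

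The length of the formula is not bounded, and it may use all of $A$ at once.

**Lemma 2.2.** *Let $D^*$ have the same constants as $D$, and differ from it only in facts whose constants all lie in $A$. If $\psi$ has rank at most $r$, then $\psi(D^*)$ is $(r,A)$-definable in $D$.*

**Proof.** Replace each atom $R(\bar x)$ of $\psi$ by the exclusive or of $R(\bar x)$ and $\bigvee\bar x=\bar a$, where $\bar a$ ranges over the changed tuples of $R$. □

**Definition 2.3.** A *colouring* of a database is an expansion by unary predicates. A class $\mathcal C$ is *monadically dependent* if there is no formula $\eta(x,y)$ such that every finite bipartite graph is defined by $\eta$ between two sets of constants in some colouring of a member of $\mathcal C$.

Adding finitely many unary predicates preserves this property.

**Definition 2.4.** A sequence of tuples of equal length is *indiscernible over* a set $B$ if every formula with parameters from $B$ has the same truth-value on all increasing subsequences of the appropriate length. It is *$q$-indiscernible over* $B$ if this holds for formulas of rank at most $q$ that speak of at most $q$ members of the sequence. We omit $B$ when it is empty. Two sequences are *mutually indiscernible* if each is indiscernible over the elements of the other.

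A *limit* of $\mathcal C$ is an infinite structure that satisfies every sentence true throughout $\mathcal C$. The limits of a monadically dependent class are monadically NIP in the sense of Baldwin and Shelah [3]. We use the following known consequences. Parts (2) and (3) are dp-minimality and endless indiscernible triviality, from Braunfeld and Laskowski [6, Theorem 1.1 and its corrigenda].

**Fact 2.5.** *Let $\mathcal C$ be monadically dependent, and let $M$ be a limit of $\mathcal C$.*

1. *For each formula $\psi(\bar x;\bar y)$, the families of sets it defines in members of $\mathcal C$ have bounded VC dimension. In $M$, no formula with parameters changes its truth-value infinitely often along an indiscernible sequence (see [22]).*
2. *If two infinite sequences in $M$ are mutually indiscernible and $a$ is a single element, then one of them is indiscernible over $a$.*
3. *If an indiscernible sequence in $M$ has no first or last member, and is indiscernible over each single element of a set $B$, then it is indiscernible over $B$.*

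We also use the standard *extraction* of indiscernibles [23]. Take an infinite sequence and a countable parameter set $P$. Then some $\mathbb Z$-indexed sequence is indiscernible over $P$ and satisfies every formula over $P$ that holds on all increasing subsequences of the given one. It can be found in an elementary extension, or in the structure itself if that is $\aleph_1$-saturated.

## 3. Problem-specification

Fix a class $\mathcal C$, an arity $m$ and a rank $r$.

**Definition 3.1.** A *request* is a tuple on which the currently displayed view differs from the intended relation. It asks for that tuple to be inserted or deleted.

- *Given*:
  - a database $D\in\mathcal C$ and a view $\varphi$ of arity $m$ and rank at most $r$,
  - a bound $k$ with $1\le k\le n$,
  - a user whose intended relation $X^*\subseteq V^m$ is $(r,A)$-definable for an unknown set $A$ of at most $k$ constants;
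- *Find*: after each request, a knowledge base whose displayed view satisfies all requests so far, so that the total number of requests is small however the user chooses them.

**Definition 3.2.** An updater is *efficient* if, for a constant $c$ independent of $D$ and $k$, it computes each displayed view in time $O(n^c)$ and receives at most $(2k\log n)^c$ requests.

The problem contains both special cases of [9]. It covers intensional updating by Lemma 2.2, since $f$ wrong facts involve $O(f)$ constants. The intended database $D^*$ need not belong to $\mathcal C$. It covers concept-learning because the definition of $X^*$ need not resemble $\varphi$.

As in [9], the updater may assert new clauses. This freedom is essential even if only one fact is wrong.

**Proposition 3.3.** *Consider the views $p(X)\leftarrow b(X)$ and $\mathit{some}\leftarrow b(X)$, with $b$ empty and one $b$-fact missing. An updater that only changes $b$ can be forced to receive $n-1$ requests.*

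**Proof.** Initially every constant is a candidate for the missing fact. While two candidates remain, the user acts as follows. If $b$ is empty, the user requests the insertion of *some*. Otherwise the user requests the deletion of some displayed $p(a)$ and discards the candidate $a$. Each request is correct for all remaining candidates and discards at most one. □

## 4. The method

We want to generalize a request about one tuple to other tuples, in such a way that a failed generalization tells us something about $A$. The method uses an integer $q\ge1$, which depends only on $\mathcal C$, $m$ and $r$.

**Definition 4.1.** A *window* is a $q$-indiscernible sequence $W=(\bar u_{-q},\ldots,\bar u_q)$ of $m$-tuples. Its *middle pair* is $\{\bar u_0,\bar u_1\}$. The set $\mathrm{cut}(W)$ consists of the elements $a$ such that $W$ is not $q$-indiscernible over $a$.

**Definition 4.2.** Given a set $S\subseteq V$ of *suspects*, two tuples are *linked* if they form the middle pair of a window whose cut misses $S$.

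Two observations, proved in Section 5, make these notions useful. First, if the middle tuples of a window are distinguished by an $(r,A)$-definable relation, then its cut meets $A$. Secondly, a set of pairwise unlinked tuples has size polynomial in $|S|$, independently of $n$.

We therefore generalize along links. When a link fails, we double the weight of every constant in its cut. The suspects are chosen so that such cuts are always light.

**Definition 4.3.** For positive weights $\mu$ on $V$, a *net* is a set $S$ that meets $\mathrm{cut}(W)$ for every window $W$ with $\mu(\mathrm{cut}(W))>\mu(V)/2k$.

Up to equivalence, only finitely many formulas occur in the definition of $q$-indiscernibility. So one formula defines $\mathrm{cut}(W)$ from $W$, and the cuts have bounded VC dimension. Hence there is a net of size $O(k\log 2k)$ [15], and one can be computed deterministically in polynomial time [18, 7].

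Algorithm 1 records the tuples on which the original view is known to be wrong or right. A tuple is *flipped* if it is in Wrong, or if it is outside Right and linked to a member of Wrong.

```
procedure update(D, φ, k)
    give every constant weight 1
    Wrong := ∅; Right := ∅; S := a net
    display φ(D)
    while the user makes a request u do
        if u is not flipped
        then add u to Wrong
        else find a window W linking u to a member of Wrong
             add u to Right
             double the weight of every constant in cut(W)
             S := a net for the new weights
        endif
        display φ(D), with the flipped tuples reversed
    endwhile
endproc
```

Algorithm 1. The updating algorithm.

### 4.1. The asserted clauses

The relation `link` is first-order definable from the database and a unary predicate for the suspects. The displayed view `new` is obtained from the original view `old` by

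```
flipped(X) ← wrong(X)
flipped(X) ← wrong(Y), link(X,Y), not right(X)
new(X) ← old(X), not flipped(X)
new(X) ← flipped(X), not old(X)
```

where `X` and `Y` stand for tuples. Thus the method asserts one fixed non-recursive program. After that it maintains one fact per request and one per suspect.

### 4.2. An example session

Let `before` order the days $1,\ldots,16$, let `start` be empty, and take the view

```
active(X) ← start(Y), before(Y,X)
```

The fact `start(11)` is missing, and $k=1$. For errors in `start`, both observations hold with simpler windows, which we use for illustration. A window is a pair of days, and its cut is the closed interval between them.

Initially $S=\{8\}$. The user inserts `active(14)`, and the system displays days 9 to 16. The user deletes `active(9)`. The weights on $[9,14]$ are doubled, $\{10\}$ becomes a net, and days 11 to 16 are displayed. The user deletes `active(11)`. The weights on $[11,14]$ are doubled and $\{11\}$ becomes a net. The system now displays days 12 to 16, as intended.

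## 5. Theoretical properties of the algorithm

We first prove the two observations and the resulting bound. We then prove the converse, and finally treat definite clauses. Up to Corollary 5.5, $\mathcal C$ is monadically dependent.

The cut of a window tests constants one at a time. The first lemma says that the constants which pass this test are harmless even when a formula uses all of them together.

**Lemma 5.1.** *For all $m$ and $r$ there is a $q$ with the following property. For every window $W$ in a member of $\mathcal C$, we have $\bar u_0\equiv^r_B\bar u_1$, where $B=V\setminus\mathrm{cut}(W)$.*

**Proof.** (1) *Passing to a limit.* Treat $B$ as a new unary predicate. Let $\mathrm{eq}_0(\bar x,\bar x')$ say that $\bar x$ and $\bar x'$ satisfy the same atomic formulas of the original language with parameters from $B$. This is first-order, because the signature is finite. Put
$$\mathrm{eq}_{s+1}(\bar x,\bar x')=\forall y\,\exists y'\,\mathrm{eq}_s(\bar xy,\bar x'y')\ \wedge\ \forall y'\,\exists y\,\mathrm{eq}_s(\bar xy,\bar x'y').$$
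By the Ehrenfeucht–Fraïssé theorem, $\mathrm{eq}_r$ defines $\equiv^r_B$ in every database.

Suppose that every $q$ has a counterexample. Compactness gives a model $M$ of the sentences true throughout $\mathcal C$, a subset $B$, and a sequence $I=(\bar u_i)_{i\in\mathbb Z}$ such that

- $I$ is indiscernible, and indiscernible over each element of $B$;
- $\mathrm{eq}_r(\bar u_0,\bar u_1)$ is false.

Indiscernibility and automorphisms refer to the original language throughout. Since $\bar u_0\ne\bar u_1$, all the $\bar u_i$ are distinct, so $M$ is a limit. By passing to an elementary extension of $(M,B)$, we may assume that $M$ is $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous [23].

Let $C$ be the set of elements over which $I$ is indiscernible, and let $N=M\setminus C$. Then $B\subseteq C$. Let $N_j$ be the set of elements over which $(\bar u_{-j},\ldots,\bar u_j)$ is not $j$-indiscernible. The sets $N_j$ are definable with parameters from $I$, they increase with $j$, and their union is $N$.

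(2) *Few interactions between $N$ and $C$.* Fix $j$ and a formula $\alpha(\bar y,\bar z)$. Call tuples $\bar a,\bar a'$ from $C$ *equivalent* if
$$\alpha(\bar b,\bar a)\leftrightarrow\alpha(\bar b,\bar a')\quad\text{for all tuples $\bar b$ from }N_j.$$
We claim that there are finitely many classes.

Otherwise, take an infinite sequence of pairwise inequivalent tuples from $C$. Extract from it a sequence $K=(\bar a_i)_{i\in\mathbb Z}$ in $M$ that is indiscernible over the elements of $I$. Inequivalence and non-membership of each $N_l$ are expressed by formulas over $I$. So the $\bar a_i$ are pairwise inequivalent tuples from $C$. By Fact 2.5(3), $I$ is indiscernible over the elements of $K$. Thus $I$ and $K$ are mutually indiscernible.

Choose $\bar b$ from $N_j$ on which $\bar a_0$ and $\bar a_1$ disagree. The sequence $I$ is not indiscernible over any element of $\bar b$. By Fact 2.5(2), $K$ is indiscernible over each of these elements. By Fact 2.5(3), $K$ is indiscernible over $\bar b$. This contradicts the choice of $\bar b$ and proves the claim.

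(3) *An automorphism fixing $C$.* Choose a countable set $R\subseteq C$ containing the elements of a representative of every class, for all $j$ and $\alpha$. By Fact 2.5(3), $I$ is indiscernible over $R$. So the map that fixes $R$ and sends each $\bar u_i$ to $\bar u_{i+1}$ is elementary, and it extends to an automorphism $\rho$ of $M$. As $\rho$ merely shifts $I$, it maps $C$ onto $C$ and $N$ onto $N$.

Let $\tau$ be the bijection that equals $\rho$ on $N$ and the identity on $C$. Take an atomic formula $\alpha$, a tuple $\bar b$ from $N$ and a tuple $\bar a$ from $C$. Choose $j$ so that $\bar b$ and $\rho\bar b$ lie in $N_j$, and let $\bar a'$ be the representative of $\bar a$ for $j$ and $\alpha$. Then
$$\alpha(\bar b,\bar a)\iff\alpha(\bar b,\bar a')\iff\alpha(\rho\bar b,\bar a')\iff\alpha(\rho\bar b,\bar a).$$
Hence $\tau$ is an automorphism, and it fixes $B$ pointwise.

We have $\tau\bar u_0=\bar u_1$. Indeed, coordinates of $\bar u_0$ in $N$ are moved by $\rho$. A coordinate in $C$ is constant along $I$, because $I$ is indiscernible over it.

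Induction on $s$ gives $\mathrm{eq}_s(\bar x,\tau\bar x)$ for all tuples $\bar x$. In particular $\mathrm{eq}_r(\bar u_0,\bar u_1)$ holds, a contradiction. □

Fix this $q$ from now on.

**Lemma 5.2.** *There is a constant $c_0$ such that, for all $D\in\mathcal C$ and $S\subseteq V$, every list of $(|S|+2)^{c_0}$ tuples of length $m$ has a subsequence that is a window whose cut misses $S$.*

**Proof.** The *$p$-profile* of a tuple is the set of formulas that it satisfies among those of rank at most $p$ with at most $p$ parameters from $S$.

(1) We claim that some $p\ge q$, independent of $D$ and $S$, has the following property. Take a $p$-indiscernible sequence of $p(2q+1)$ tuples with equal $p$-profiles, and divide it into $p$ consecutive windows. Then the cut of one of these windows misses $S$.

Suppose that no $p$ works. In each counterexample, choose an element of $S$ in the cut of each window. Compactness gives a model of the sentences true throughout $\mathcal C$, with an infinite sequence of pairs $(W_j,s_j)$ such that

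- (a) the concatenation of the windows $W_j$ is indiscernible;
- (b) all tuples in this concatenation satisfy the same formulas with parameters among the $s_j$;
- (c) $s_j\in\mathrm{cut}(W_j)$ for all $j$.

These conditions are expressed by formulas that hold on all increasing subsequences of pairs. By extraction, we may therefore assume that $(W_j,s_j)_{j\in\mathbb Z}$ is itself indiscernible. By (c) the concatenation is not constant. So its members are distinct by (a), and the model is a limit.

Let $K=(s_j)_{j\in\mathbb Z}$, and let $\bar u$ be a tuple of the concatenation. Take increasing subsequences $\bar s,\bar s'$ of $K$ of the same finite length. Choose a tuple $\bar v$ in a window whose index exceeds all their indices. For any formula $\psi$,
$$\psi(\bar u,\bar s)\iff\psi(\bar v,\bar s)\iff\psi(\bar v,\bar s')\iff\psi(\bar u,\bar s').$$
The outer steps use (b), and the middle step uses the indiscernibility of the pairs. So $K$ is indiscernible over each element of each window.

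By Fact 2.5(3), $K$ is indiscernible over all these elements together. Since $\mathrm{cut}(W_j)$ is definable from $W_j$, condition (c) now gives $s_0\in\mathrm{cut}(W_j)$ for every $j$.

Only finitely many formulas can witness membership of a cut. So one formula $\psi(\bar x_1,\ldots,\bar x_l,s_0)$ takes both truth-values on increasing subsequences within each of infinitely many windows. Choose one such subsequence in each of these windows, alternating the truth-values. By (a), the choices form an indiscernible sequence. This contradicts Fact 2.5(1) and proves the claim.

(2) Up to equivalence and the choice of parameters, finitely many formulas occur in $p$-profiles. By Fact 2.5(1) and the Sauer–Shelah lemma, there are at most $(|S|+2)^{c_1}$ profiles, for a constant $c_1$.

By Ramsey's theorem there is a constant $h$ such that every list of $h$ tuples has a $p$-indiscernible subsequence of length $p(2q+1)$. A list of $h(|S|+2)^{c_1}$ tuples contains $h$ with equal profiles. Part (1) then gives the required window. □

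**Theorem 5.3.** *Let $\mathcal C$ be monadically dependent, and fix $m$ and $r$. There is a constant $c$ such that Algorithm 1 takes time $O(n^c)$ per request, always satisfies all past requests, and receives at most $(2k)^c\log n$ requests.*

**Proof.** Let $X$ be the symmetric difference of $\varphi(D)$ and $X^*$. It is $(r,A)$-definable. A requested tuple belongs to $X$ exactly when it is not flipped. Hence Wrong is always contained in $X$, and Right is disjoint from $X$. In particular, past requests stay satisfied.

(1) Consider a request on a flipped tuple $\bar u$. Then $\bar u\notin X$, so $\bar u$ is not in Wrong, and some window $W$ links it to a tuple in $X$. By Lemma 5.1, $\mathrm{cut}(W)$ meets $A$. Since it misses the net, doubling it multiplies the total weight by at most $1+1/2k$.

After $T\ge1$ doublings, some element of $A$ has been doubled at least $T/k$ times. Therefore
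$$2^{T/k}\le n(1+1/2k)^T\le n\exp(T/2k),$$
which gives $T\le4k\log n$.

(2) Between doublings, $S$ is fixed. A tuple added to Wrong is outside Right and is not flipped, so it is linked to no earlier member of Wrong. The tuples added in such a period are thus pairwise unlinked. By Lemma 5.2 there are fewer than $(|S|+2)^{c_0}$ of them.

As every net has size $O(k\log2k)$, the total number of requests is at most
$$(4k\log n+1)\cdot O(k\log 2k)^{c_0}.$$

(3) There are at most $n^{m(2q+1)}$ windows. They and their cuts are computed by evaluating fixed formulas. The weights have $O(k\log n)$ bits, and nets are computed in polynomial time. □

The bound $k$ need not be known. Start with $k=1$. Whenever more than $4k\log n$ doublings have occurred, double $k$ and reset the weights, keeping Wrong and Right. The costs of the attempts form a geometric sum.

The theorem gives a quantitative solution to the original problem of [9] in this setting.

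**Corollary 5.4.** *Fix finitely many views over $\mathcal C$, and suppose that their intended relations are $(r,A)$-definable with $|A|\le k$. Let the user supply any number of true integrity constraints, each a clause of at most $\ell$ literals over these views. All constraints can be kept satisfied with at most $\ell(2k)^{O(1)}\log n$ membership questions in total, in polynomial time for fixed $\ell$.*

**Proof.** Run one copy of Algorithm 1 for each view. While some constraint has a violated ground instance, ask about its literals until an intended one is found. That literal is false in the displayed views, so it is a request. Theorem 5.3 bounds the number of repetitions. □

The two lemmas also give a purely logical statement. It does not follow directly from the Sauer–Shelah lemma, because the number of parameters in a formula is unbounded.

**Corollary 5.5.** *For $D\in\mathcal C$ and $A\subseteq V$, the relation $\equiv^r_A$ has fewer than $(|A|+2)^{c_0}$ classes on $V^m$.*

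**Proof.** Otherwise Lemma 5.2, applied to a list of representatives with $S=A$, gives a window that contradicts Lemma 5.1. □

Voting needs few requests on any database, so a converse must rest on computational hardness.

**Assumption 5.6.** There are constants $b$ and $0<\beta\le1$ such that the following holds for all large $\lambda$, with $L=\lambda^{\lceil\log\lambda\rceil}$. There are a distribution of keys $\kappa\in\{0,1\}^\lambda$ and Boolean formulas $f_1,\ldots,f_L$ of size at most $\lambda^b$, such that no circuit of size $2^{\lambda^\beta}$ distinguishes $(f_1(\kappa),\ldots,f_L(\kappa))$ from a uniform string with advantage at least $1/2$.

Subexponentially secure pseudorandom functions in $\mathrm{NC}^1$ provide such formulas. They exist, for example, if the decisional Diffie–Hellman problem is subexponentially hard for circuits [19].

A graph class is *hereditary* if it is closed under induced subgraphs.

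**Theorem 5.7 (Dichotomy).** *Under Assumption 5.6, the following are equivalent for a hereditary class $\mathcal C$ of graphs.*

1. *$\mathcal C$ is monadically dependent.*
2. *Every view over coloured members of $\mathcal C$ has an efficient updater.*
3. *Every unary view over coloured members of $\mathcal C$ has an updater that is efficient when the definition is correct and at most $k$ unary facts are missing.*

**Proof.** Theorem 5.3 shows that (1) implies (2), and Lemma 2.2 shows that (2) implies (3).

Suppose that (1) fails. Dreier, Mählmann and Toruńczyk [10] proved that $\mathcal C$ then efficiently interprets all graphs. In particular, there are fixed formulas $\delta(x)$ and $\eta(x,y)$ that define the vertices and edges of any given graph $G$ inside some member of $\mathcal C$ of size polynomial in $|G|$.

A Boolean formula of size $s$ has, for every fixed $h$, an unbounded fan-in circuit of depth $O(h)$ and size $2^{O(s^{1/h}\log s)}$. To obtain it, write the formula as a branching program. Express the existence of an accepting path by $h$ nested choices of $\lceil s^{1/h}\rceil$ intermediate nodes.

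For a large enough constant $h$, we thus get one layered circuit of constant depth and size at most $2^{\lambda^{\beta/2}}$ with outputs $f_1,\ldots,f_L$. Its inputs are the $2\lambda$ literals of the key.

Let $D$ be a member of $\mathcal C$ that interprets the graph of this circuit. Add colours for the layers and gate types, and an empty colour *key*. Then $n=2^{O(\lambda^{\beta/2})}$. Because the depth is constant, one fixed view $\varphi(x)$ says that $x$ is an output which is true when the inputs coloured *key* are true. Each $\kappa$ determines $\lambda$ missing *key*-facts, and the intended relation then records $(f_i(\kappa))_{i\le L}$.

Suppose that (3) holds. With $k=\lambda$, the updater needs at most $\lambda^{c'}$ requests, for a constant $c'$. We use it to test a string $y\in\{0,1\}^L$. Simulate a user who intends the set of outputs $i$ with $y_i=1$, and who always requests the least wrongly classified constant. Accept if the updater reaches that set within its bounds on time and requests.

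Every string produced from a key is accepted. An accepted string is determined by its sequence of requests, so at most $(n+1)^{\lambda^{c'}}=2^{o(L)}$ strings are accepted. The test has circuits of size $2^{O(\lambda^{\beta/2})}$. This contradicts Assumption 5.6. □

The view in this proof uses negation to express its universal quantifiers. Without negation, every database can be handled, by a different method.

**Theorem 5.8.** *Let a fixed view be correctly defined by non-recursive definite clauses, which unfold into bodies of at most $w$ extensional atoms. On arbitrary databases with at most $f\ge1$ wrong or missing facts, there is a polynomial-time updater that receives $O(f^{4w}\log n)$ requests.*

**Proof.** Let $\Delta$ be the symmetric difference of the sets of facts $D$ and $D^*$. A *witness* for $\bar u$ is the set $U$ of facts in a ground body that derives $\bar u$. Group the witnesses for $\bar u$ according to $U\setminus D$.

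Suppose that the sets $U\cap D$ in one group contain a sunflower with $f+2$ members. If one of these witnesses lies in $D^*$, so does another, since the deleted facts miss the core and meet at most $f$ petals. We may therefore discard any one of them. By the sunflower lemma [11], we can reduce each group in polynomial time to at most $Q=O(f^w)$ witnesses.

For each set $T$ of at most $w$ ground facts, define the feature
$$g_T(\bar u)=(-1)^{|T\cap D|}\cdot\#\{U\text{ retained}:U\setminus D=T\setminus D,\ T\cap D\subseteq U\}.$$
Then $|g_T|\le Q$. By inclusion–exclusion, the sum of $g_T(\bar u)$ over $T\subseteq\Delta$ counts the retained witnesses contained in $D^*$. It is at least 1 on $X^*$ and 0 elsewhere.

Add the constant feature $-1/2$, and divide all features by $Q$. There are $F=n^{O(1)}$ features. The average of some $J=O(f^w)$ of them always has the correct sign, with absolute value at least $\gamma=1/(2JQ)$.

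Give each feature weight 1 and classify by the sign of the weighted sum, keeping past requests as exceptions. On a request with correct sign $y$, multiply the weight of each feature $g$ by $1+\gamma yg(\bar u)/2$. The total weight does not increase. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the mean logarithm of the $J$ weights increases by at least $\gamma^2/4$. So there are at most $4\gamma^{-2}\ln F=O(f^{4w}\log n)$ requests. □

## 6. Discussion

The constants of Theorem 5.3 come from compactness, and we give no effective bound on them. The theorem shows that the exponents are independent of the size of the change. It does not show that Algorithm 1 is practical as it stands. The factor $\log n$ is unavoidable, because the example of Section 4.2 contains binary search.

The method recovers the intended view. It cannot in general recover $D^*$, which the view need not determine. An extensional predicate that the user can see may be treated as one more view.

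Recursion cannot simply be added. Databases of bounded degree are monadically dependent, and they can describe circuits with fan-in and fan-out two. One fixed recursive definite program evaluates such circuits from their true input literals. The test in the proof of Theorem 5.7 then rules out an efficient updater, under Assumption 5.6. We leave open which recursive views are tractable, and in particular whether directed transitive closure is. We do not treat functors.

## 7. Related work

The view of updating as learning, and the use of membership questions to turn a violated constraint into an example, come from [9]. Work on the complexity of view updating, such as [8], mainly seeks a best translation of a single request. We count the requests needed to reach the intended view. This cost measure follows attribute-efficient learning [17] and theory revision with queries [12].

The closest learning results are in the framework of Grohe and Turán [14], where concepts are defined by formulas with parameters over a background structure. Grohe and Ritzert [13] treat structures of small degree. Van Bergerem, Grohe and Ritzert [4] obtain fixed-parameter learning on nowhere dense classes. In those results the number of unknown parameters is fixed, or enters the running time through an unrestricted function. Theorem 5.3 is polynomial in that number, and holds on all monadically dependent classes. On the other hand, [4] tolerates noise and has an exponent independent of the rank, which we do not claim.

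The model theory in Fact 2.5 is due to Baldwin and Shelah [3], Shelah [21], and Braunfeld and Laskowski [6]. Lemma 5.1 is related to their decompositions of models along indiscernible sequences, and to the use of indiscernibles for embedded finite models in [2]. Corollary 5.5 may be compared with the sharper bounds of [20], which concern a fixed formula on nowhere dense classes.

Doubling weights against a net is the technique of Brönnimann and Goodrich [7], following Clarkson. The last step of Theorem 5.8 is a variant of Littlestone's Winnow [17]. The use of cryptography at constant depth goes back to Kharitonov [16].

## 8. Conclusion

Over a monadically dependent class, a first-order view can be corrected in polynomial time from a number of requests that is polynomial in the change and logarithmic in the database. Under Assumption 5.6, no other hereditary class of coloured graphs allows this for all views. The result supports both proposals of [9]. One algorithm serves for updating and for concept-learning, and asserting clauses reduces the number of requests exponentially even when only a single fact is wrong.
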